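# CONTINUOUS SELECTIONS FOR CONVEX SETS AND CONVEX FUNCTIONS WITHOUT PARACOMPACTNESS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $X$ be a real Banach space. Equip its nonempty closed convex subsets, and the set $\Gamma(X)$ of its proper lower semicontinuous convex functions, with the slice topology, which is the Mosco topology when $X$ is reflexive. We show that for every $X$, a point can be chosen continuously from each such set. In contrast, an affine minorant can be chosen continuously for each $f\in\Gamma(X)$ if and only if $X$ is an Asplund space. In that case $X\times X^*$ can be retracted onto the graph of $\partial f$ in a way that is jointly continuous in the point and in $f$. These results lie outside the scope of Michael's theorem: answering a question of Beer, we show that $\Gamma(X)$ is not even normal when $X$ is reflexive and nonseparable.

## 1. Introduction.

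Let $X$ be a real Banach space, and write $\Gamma(X)$ for the set of proper lower semicontinuous convex functions on $X$. Convex duality rests on the fact that each $f\in\Gamma(X)$ has a continuous affine minorant, that is, that the epigraph of its conjugate $f^*$ is nonempty. We determine the spaces in which this minorant can be made to depend continuously on $f$.

The problem comes from Beer [**3**]. He proved that for reflexive $X$ the Young-Fenchel transform $f\to f^*$ is a homeomorphism for the Mosco topology $\tau_M$. For separable reflexive $X$, he then obtained a continuous choice of minorants from Michael's selection theorem [**20**]. That theorem requires a paracompact domain, and Beer asked whether $\langle\Gamma(X),\tau_M\rangle$ is paracompact when $X$ is reflexive but not separable. Gutev and Nedev [**14**] later removed the separability assumption by going around the question: they proved a selection theorem for arbitrary domains and reflexive ranges.

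Without reflexivity, $\tau_M$ is not Hausdorff [**6**], and its role passes to the following topology [**4**, **5**]. Put $D(A,C)=\inf\{\|a-c\|: a\in A,\ c\in C\}$.

DEFINITION. Let $\mathscr C(X)$ be the nonempty closed convex subsets of $X$, and let $\mathscr C^*(X^*)$ be the nonempty weak\* closed convex subsets of $X^*$. The *slice topology* on either family is the weakest topology for which $C\to D(A,C)$ is continuous whenever $A$ is a bounded member of the same family.

Functions are topologized through their epigraphs. The slice topology agrees with $\tau_M$ in reflexive spaces, and it makes the Young-Fenchel transform a homeomorphism onto its range in every Banach space [**4**]. There are now two selection problems, one for $\operatorname{epi}f$ and one for $\operatorname{epi}f^*$. They coincide in the reflexive setting, but in general they have different answers.

We first prove that $\mathscr C(X)$ has a continuous selection for *every* Banach space $X$. In fact there is a jointly continuous projection onto closed convex sets that is as nearly metric as we please (Theorem 3.1). Consequently, Michael's theorem holds on an arbitrary topological space, provided the support functions of the values are upper semicontinuous in the parameter (Corollary 3.2). The closest earlier results are the reflexive theorem of [**14**] and Gutev's theorem for proximal continuous mappings [**12**]; see [**13**, §3] for a survey. Proximal continuity requires nearby values to lie in a small uniform enlargement of the given value. We do not require this: for instance, the segments $[0,e_n]$ in $c_0$ are slice convergent to $\{0\}$.

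We then prove that the dual problem is solvable exactly when $X$ is an Asplund space (Theorem 3.4). In such a space one can even choose a point and an exact subgradient continuously, while keeping the Brøndsted-Rockafellar estimate [**7**] up to any factor greater than one. The resulting retractions replace the resolvents in Attouch's description of Mosco convergence [**1**] (Corollary 3.5). The companion description by graphs of subdifferentials was extended to all Banach spaces in [**2**]. Parametric variational principles over paracompact parameter spaces appear in [**11**, **25**].

Finally, we answer Beer's question in the negative for every nonseparable reflexive space (Corollary 3.7). For related work on normality of the Wijsman topology on all closed sets, see [**8**, **16**].

In a suitably renormed reflexive space one can select nearest points. Nothing of the kind is available here. Nearest points need not exist, some Banach spaces have no equivalent strictly convex norm, and some Asplund spaces have no equivalent norm with strictly convex dual [**9**]. Instead, we build partitions of unity on the hyperspace from the increments of gap functionals along transfinite chains of convex sets. The chains increase in $X$ and decrease in $X^*$.

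## 2. Preliminaries and additional notation.

The pair $(E,\mathscr H)$ will stand for either $(X,\mathscr C(X))$, the *primal case*, or $(X^*,\mathscr C^*(X^*))$, the *dual case*. The closed unit ball of $E$ is $B$. Banach spaces carry their norm topologies unless we say otherwise, and $\mathscr H$ and $\Gamma(X)$ carry the slice topology, which is Hausdorff and completely regular. We set $D(\varnothing,C)=\infty$ and $d(z,C)=D(\{z\},C)$. The function $d$ is jointly continuous on $E\times\mathscr H$.

For $V\subset E$ let $V^-=\{C\in\mathscr H: C\cap V\ne\varnothing\}$. For $r>0$, we have $D(A,C)<r$ exactly when $C$ meets $A+r\operatorname{int}B$, and $D(A,C)>r$ exactly when $D(\operatorname{cl}(A+rB),C)>0$. Hence the slice topology has a subbase consisting of the sets

$$V^-\quad(V\text{ open})\qquad\text{and}\qquad\{C: D(A,C)>0\}\quad(A\in\mathscr H\text{ bounded}).$$

In particular, it is unaffected by an equivalent renorming of $X$.

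We identify the affine function $\langle y,\cdot\rangle-\alpha$ with the point $(y,\alpha)$ of the Banach space $X^*\times R$. The affine minorants of $f$ are then the points of $\operatorname{epi}f^*$. On $X\times X^*$ we use the norm $\|(x,y)\|=\max\{\|x\|,\|y\|\}$. The function

$$G_f(x,y)=f(x)+f^*(y)-\langle y,x\rangle$$

is nonnegative and lower semicontinuous, and it vanishes exactly when $y\in\partial f(x)$.

We use the following known results.

(A) The map $f\to\operatorname{epi}f^*$ is continuous from $\Gamma(X)$ to $\mathscr C^*(X^*\times R)$ ([**4**]; [**5**, Chapter 8]).

(B) $X$ is an *Asplund space* if and only if each separable subspace of $X$ has separable dual. This holds if and only if each nonempty weak\* compact convex subset of $X^*$ has nonempty weak\* open slices of arbitrarily small diameter [**21**, §2]. If $X$ is Asplund, so is $X\times R$.

(C) For $f\in\Gamma(X)$, the points of $\operatorname{epi}f$ lying over the domain of $\partial f$ are dense in $\operatorname{epi}f$, and the points of $\operatorname{epi}f^*$ lying over the range of $\partial f$ are dense in $\operatorname{epi}f^*$ [**7**, Theorem 2].

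The first three lemmas are routine, and we prove them in the forms that we need. The first is the description of the slice topology that goes back to Joly [**18**]; see also [**5**].

**LEMMA 2.1.** *The topology of $\Gamma(X)$ is generated by the sets $\{f:\operatorname{epi}f\cap V\neq\varnothing\}$ and $\{f:\operatorname{epi}f^*\cap W\ne\varnothing\}$, where $V\subset X\times R$ and $W\subset X^*\times R$ are open.*

PROOF. These sets are open, by (A). Conversely, suppose $D(A,\operatorname{epi}f)>0$, where $A\in\mathscr C(X\times R)$ is bounded. Strong separation gives $y_0\in X^*$ and $s\geq0$ with

$$\sup_{(x,t)\in\operatorname{epi}f}\big(\langle y_0,x\rangle-st\big)<\inf_{(x,t)\in A}\big(\langle y_0,x\rangle-st\big).$$

Choose $y_1$ with $f^*(y_1)<\infty$. As $A$ is bounded, the inequality survives if a small positive multiple of $(y_1,1)$ is added to $(y_0,s)$. We may therefore assume $s=1$. Then $f^*(y_0)<k(y_0)$, where $k(y)=\inf_{(x,t)\in A}(\langle y,x\rangle-t)$ is Lipschitz. So $\operatorname{epi}f^*$ meets the open set $W=\{(y,\alpha):\alpha<k(y)\}$. Whenever $\operatorname{epi}g^*$ meets $W$, the sets $A$ and $\operatorname{epi}g$ are strongly separated, and $D(A,\operatorname{epi}g)>0$. □

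**LEMMA 2.2.** (a) *The map $(L,z,C)\to L(C)+z$ is continuous into $\mathscr H$. Here $z\in E$, $C\in\mathscr H$, and $L$ ranges over the invertible operators on $E$ (weak\* continuous in the dual case), with the operator norm.*

(b) *For each $Q\in\mathscr H$, the map $C\to C\cap Q$ is continuous on $(\operatorname{int}Q)^-$.*

PROOF. (a) Suppose $c\in C_0$ and $L_0c+z_0$ lies in an open set $V$. There is an open neighborhood $U$ of $c$ with $L(U)+z\subset V$ for all $(L,z)$ near $(L_0,z_0)$. For these pairs and for $C\in U^-$, the set $L(C)+z$ meets $V$.

Next suppose $D(A,L_0(C_0)+z_0)>0$ with $A\in\mathscr H$ bounded. Then $A_0=L_0^{-1}(A-z_0)$ is a bounded member of $\mathscr H$ with $D(A_0,C_0)>0$. As $(L,z)\to(L_0,z_0)$, the sets $L^{-1}(A-z)$ tend to $A_0$ in Hausdorff distance. Thus $D(L^{-1}(A-z),C)>0$, and so $D(A,L(C)+z)>0$, for all $(L,z,C)$ near $(L_0,z_0,C_0)$.

(b) Let $z\in C_0$ and $z+\beta B\subset Q$, where $\beta>0$. If an open set $V$ meets $C_0\cap Q$, then by moving slightly toward $z$ we see that $C_0\in(V\cap\operatorname{int}Q)^-$. This neighborhood is mapped into $V^-$.

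Now suppose $D(A,C_0\cap Q)>r>0$ with $A\in\mathscr H$ bounded, and put $A'=\operatorname{cl}(A+rB)\cap Q$. Every $C$ with $D(A',C)>0$ satisfies $D(A,C\cap Q)\ge r$, so it suffices to show that $D(A',C_0)>0$. Otherwise, there are $a_n\in A'$ and $c_n\in C_0$ with $s_n=\|a_n-c_n\|/\beta\to0$. For large $n$, the point $c_n'=(1-s_n)c_n+s_nz$ lies in $C_0$ and also in $(1-s_n)a_n+s_n(z+\beta B)\subset Q$. Since $\|c_n'-a_n\|\to0$, we get $D(A,C_0\cap Q)\le r$, a contradiction. □

**LEMMA 2.3.** *If $\langle A_i\rangle$ and $\langle C_i\rangle$ are decreasing nets in $\mathscr C^*(X^*)$ and each $A_i$ is bounded, then $D(\bigcap A_i,\bigcap C_i)=\sup_iD(A_i,C_i)$.*

PROOF. If $r$ exceeds the supremum, the sets $\{(a,c)\in A_i\times C_i:\|a-c\|\le r\}$ are nonempty, weak\* compact and decreasing, so they have a common point. The reverse inequality is clear. □

We need two elementary remarks on sums. First, if $\langle a_\xi\rangle_{\xi\le\gamma}$ is a monotone transfinite sequence of real numbers that is continuous at limit ordinals, then induction on $\gamma$ gives

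$$\sum_{\xi<\gamma}|a_{\xi+1}-a_\xi|=|a_\gamma-a_0|.\tag{1}$$

Second, call a family $\{p_i\}$ of nonnegative continuous functions on a topological space a *partition* of a continuous real function $h$ if $\sum p_i=h$ pointwise. Local finiteness is not required. Nevertheless, $\sum p_iz_i$ is continuous for every bounded family $\{z_i\}$ in a Banach space. Indeed, given a point and $\varepsilon>0$, there is a finite set $I$ such that $h-\sum_{i\in I}p_i<\varepsilon$ at that point, and hence near it. In particular, every subfamily of a partition has a continuous sum.

Increments along a well-ordered family are a familiar source of partitions of unity on metric spaces. The next lemma combines this device with induction on cardinality. It is our substitute for paracompactness.

**LEMMA 2.4.** *Let $T$ be a topological space and $S$ a set. Suppose that for each $A\subset S$ we have a continuous function $h_A:T\to[0,\infty)$, with $h_\varnothing=0$ and*

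$$h_A=\sup\{h_F:F\subset A,\ F\text{ finite}\}.$$

*Then $h_S$ has a partition $\{p_F\}$, indexed by the finite subsets of $S$, such that $p_F$ vanishes wherever $h_F$ does.*

PROOF. We use induction on the cardinality $\kappa$ of $S$. If $S$ is finite, take $p_S=h_S$ and let the other functions be zero. Otherwise, write $S=\{s_\xi:\xi<\kappa\}$. For $\xi\le\kappa$ put $S_\xi=\{s_\eta:\eta<\xi\}$ and $h_\xi=h_{S_\xi}$. At each point of $T$, the sequence $\langle h_\xi\rangle$ is increasing and, by hypothesis, continuous at limit ordinals. By (1),

$$h_S=\sum_{\xi<\kappa}(h_{\xi+1}-h_\xi).$$

For $\xi<\kappa$, the set $S_{\xi+1}$ has cardinality less than $\kappa$, so $h_{\xi+1}$ has a partition $\{p^\xi_F\}$ of the required kind. Set $p_F^\xi=0$ if $F\not\subset S_{\xi+1}$. Define

$$q_F^\xi=\frac{h_{\xi+1}-h_\xi}{h_{\xi+1}}\,p_F^\xi$$

where $h_{\xi+1}>0$, and $q_F^\xi=0$ elsewhere. This function is continuous, because $0\le q_F^\xi\le h_{\xi+1}$. Since $\sum_Fq_F^\xi=h_{\xi+1}-h_\xi$, the functions $q_F^\xi$ together form a partition of $h_S$. The sums $p_F=\sum_\xi q_F^\xi$ are therefore continuous, and they have the stated properties. □

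**LEMMA 2.5.** *Let $\varepsilon>0$. In the dual case, assume that $X$ is Asplund. Then there is a continuous map $u:B^-\to B$ such that $d(u(C),C)\le2\varepsilon$ for each $C\in B^-$.*

PROOF. It suffices to find a partition $\{p_i\}$ of the constant function $\varepsilon$ on $B^-$, and points $z_i\in B$, such that

$$p_i(C)>0\quad\text{implies}\quad d(z_i,C)<2\varepsilon.\tag{2}$$

For then $u=\varepsilon^{-1}\sum p_iz_i$ is continuous, and $u(C)$ lies in the closed convex set $\{z\in B:d(z,C)\le2\varepsilon\}$.

*The primal case.* For $A\subset B$ and $C\in B^-$, let

$$h_A(C)=\big(\varepsilon-D(\operatorname{cl}\operatorname{conv}A,C)\big)^+.$$

These functions are continuous, and $h_B=\varepsilon$. Gaps are unchanged by taking closures, and $\operatorname{conv}A$ is the union of the convex hulls of the finite subsets of $A$. So Lemma 2.4 applies and gives a partition $\{p_F\}$ of $\varepsilon$.

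For each nonempty finite $F\subset B$, choose a finite $\varepsilon$-net $N_F$ in the compact set $\operatorname{conv}F$. Put

$$w_z(C)=(2\varepsilon-d(z,C))^+\qquad\text{and}\qquad W_F=\sum_{z\in N_F}w_z.$$

If $p_F(C)>0$, then $D(\operatorname{conv}F,C)<\varepsilon$, so $W_F(C)>0$. For $z\in N_F$, let $p_{F,z}=p_Fw_z/W_F$ where $W_F>0$, and let $p_{F,z}=0$ elsewhere. As $0\le p_{F,z}\le p_F$, these functions are continuous. They form a partition of $\varepsilon$, and (2) holds when the point $z$ is attached to $p_{F,z}$.

*The dual case.* We exhaust $B$ by small pieces, as in the construction of Borel selectors in [**17**]. Let $K_0=B$. If $K_\xi\neq\varnothing$, use (B) to choose a weak\* open slice $S_\xi$ of $K_\xi$ of diameter less than $\varepsilon$ and a point $z_\xi\in S_\xi$, and put $K_{\xi+1}=K_\xi\setminus S_\xi$. Take intersections at limit ordinals. The sets $K_\xi$ are weak\* compact and convex, and the process ends with $K_\gamma=\varnothing$ for some $\gamma$.

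The continuous functions $h_\xi(C)=(\varepsilon-D(K_\xi,C))^+$ on $B^-$ decrease from $h_0=\varepsilon$ to $h_\gamma=0$. By Lemma 2.3, $\xi\to h_\xi(C)$ is continuous at limit ordinals. By (1), the functions $p_\xi=h_\xi-h_{\xi+1}$ form a partition of $\varepsilon$. If $p_\xi(C)>0$, then

$$D(K_\xi,C)<\min\{\varepsilon,D(K_{\xi+1},C)\}.$$

Since $K_\xi=S_\xi\cup K_{\xi+1}$, this forces $D(S_\xi,C)<\varepsilon$, and (2) follows. □

## 3. Results.

**THEOREM 3.1.** *Let $X$ be a Banach space and let $\lambda>1$. There is a continuous map $P:X\times\mathscr C(X)\to X$ such that*

$$P(z,C)\in C\qquad\text{and}\qquad\|P(z,C)-z\|\le\lambda\,d(z,C)$$

*for all $z$ and $C$. If $X$ is Asplund, there is also a continuous map $P:X^*\times\mathscr C^*(X^*)\to X^*$ with these properties.*

PROOF. We treat both cases at once. Choose $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)\le\lambda$, and let $u$ be given by Lemma 2.5 for $\varepsilon=\eta/3$. On the open set $\Omega=\{(z,C):d(z,C)>0\}$ define

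$$r_n=(1+\eta)\eta^n\,d(z,C),\qquad z_0=z,\qquad z_{n+1}=z_n+r_n\,u\big(r_n^{-1}(C-z_n)\big).$$

We check by induction that $z_n$ is a well-defined continuous function on $\Omega$ with $d(z_n,C)<r_n$. This is clear for $n=0$. If it holds for $n$, then $r_n^{-1}(C-z_n)$ meets $B$, and it depends continuously on $(z,C)$ by Lemma 2.2(a). Hence $z_{n+1}$ is defined and continuous, and

$$d(z_{n+1},C)\le\tfrac23\eta r_n<r_{n+1}.$$

Since $\|z_{n+1}-z_n\|\le r_n$, the sequence $\langle z_n\rangle$ converges locally uniformly on $\Omega$. Its limit $P$ is continuous, $P(z,C)\in C$, and

$$\|P(z,C)-z\|\le\sum_{n\ge0} r_n\le\lambda\,d(z,C).$$

Off $\Omega$, set $P(z,C)=z$. The last estimate shows that $P$ is continuous at these points as well. □

In particular, $C\to P(0,C)$ is a continuous selection. One cannot take $\lambda=1$ in general, since nearest points may fail to exist.

Recall that a set valued map $\Phi$ is *lower semicontinuous* if $\{t:\Phi(t)\cap V\ne\varnothing\}$ is open for each norm open set $V$.

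**COROLLARY 3.2.** *Let $T$ be any topological space and $X$ a Banach space.*

(a) *Suppose $\Phi:T\to\mathscr C(X)$ is lower semicontinuous and $t\to\sup_{x\in\Phi(t)}\langle y,x\rangle$ is upper semicontinuous for each $y\in X^*$. Then $\Phi$ has a continuous selection.*

(b) *Suppose $X$ is Asplund, $\Phi:T\to\mathscr C^*(X^*)$ is lower semicontinuous, and $t\to\sup_{y\in\Phi(t)}\langle y,x\rangle$ is upper semicontinuous for each $x\in X$. Then $\Phi$ has a norm continuous selection.*

PROOF. Let $A\in\mathscr H$ be bounded, with $D(A,\Phi(t_0))>0$. There is a functional $\ell$, belonging to $X^*$ in case (a) and to $X$ in case (b), such that $\sup_{\Phi(t_0)}\ell<\inf_A\ell$. This inequality persists for $t$ near $t_0$, and it gives $D(A,\Phi(t))>0$. Thus $\Phi$ is continuous into $\mathscr H$, and $t\to P(0,\Phi(t))$ is a continuous selection. □

Theorem 3.1 fails for the weaker Wijsman topology, generated by the functionals $d(z,\cdot)$. Suppose $s$ is a Wijsman continuous selection on $\mathscr C(\ell_1(\omega_1))$. Finitely supported vectors are dense, so for each $\xi<\omega_1$, continuity at $\{e_\xi\}$ yields a finite set $F_\xi\subset\omega_1$ with this property: $\|s(C)-e_\xi\|<1$ whenever $d(z,C)=\|z-e_\xi\|$ for all $z$ supported in $F_\xi$. Choose an infinite $\eta<\omega_1$ outside $\bigcup_{n<\omega}F_n$, and then $\xi<\omega$ outside $F_\eta$. If $z(\eta)=0$ and $0\le t\le1$, then

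$$\|z-(1-t)e_\xi-te_\eta\|=\|z-(1-t)e_\xi\|+t\ge\|z-e_\xi\|.$$

Hence $\|s([e_\xi,e_\eta])-e_\xi\|<1$. By symmetry the same holds for $e_\eta$, which contradicts $\|e_\xi-e_\eta\|=2$.

We turn to convex functions. The use of a quadratic perturbation in the next lemma, and its iteration afterward, follow the approach of Marques Alves and Svaiter [**19**] to the Brøndsted-Rockafellar property. Theorem 3.1 allows each step to be taken continuously in the function.

**LEMMA 3.3.** *Let $X$ be an Asplund space. There are continuous maps $\rho:\Gamma(X)\to[0,\infty)$ and $w:\Gamma(X)\times(0,\infty)\to X\times X^*$ such that for all $g$ and $\delta$,*

(i) $\rho(g)^2\le G_g(0,0)$, *and $\rho(g)=0$ only if* $G_g(0,0)=0$;

(ii) $G_g(w(g,\delta))\le\delta^2$;

(iii) $\|w(g,\delta)\|\le\min\{\sqrt{G_g(0,0)}+2\delta,\ 2\rho(g)+3\delta\}$.

PROOF. For $c>0$ put

$$m_c(g)=\inf_X\big(g+\tfrac c2\|\cdot\|^2\big),\qquad m_c^*(g)=\inf_{X^*}\big(g^*+\tfrac c2\|\cdot\|^2\big).$$

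These numbers are finite, and $m_c+m^*_{1/c}=0$ by the Fenchel duality theorem. The inequality $m_c(g)<\alpha$ says that $\operatorname{epi}g$ meets a certain open set, so $m_c$ is upper semicontinuous. By (A), so is $m^*_{1/c}$. Hence all these functions are continuous.

Let $Q=\{(u,t)\in X\times R:t+\frac12\|u\|^2\le0\}$. The set $\operatorname{epi}g-(0,m_1(g)+\delta^2/2)$ meets $\operatorname{int}Q$, so by Lemma 2.2 its intersection with $Q$ depends continuously on $(g,\delta)$. Select a point of this intersection by Theorem 3.1. Its first coordinate $u$ is continuous in $(g,\delta)$ and satisfies

$$g(u)+\tfrac12\|u\|^2\le m_1(g)+\delta^2/2.$$

The analogue of $Q$ in $X^*\times R$ is weak\* closed. So (A) and the dual case of Theorem 3.1 give in the same way a continuous $v$ with

$$g^*(v)+\tfrac12\|v\|^2\le m_1^*(g)+\delta^2/2.$$

Set $w=w(g,\delta)=(u,v)$.

On $X\times X^*$ consider the convex function $H(x,y)=g(x)+g^*(y)$ and the norm $|(x,y)|=(\frac12\|x\|^2+\frac12\|y\|^2)^{1/2}$. We have $H(0)=G_g(0,0)$, and

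$$H(x,y)\ge\langle y,x\rangle\ge-\|x\|\,\|y\|\ge-|(x,y)|^2,\qquad H(w)+|w|^2\le\delta^2.\tag{3}$$

Thus $G_g(w)\le H(w)+|w|^2\le\delta^2$, which is (ii).

Define $\rho(g)\geq0$ by

$$\rho(g)^2=\inf\big(H+2|\cdot|^2\big)=m_2(g)+m_2^*(g).$$

The infimum is nonnegative, since $H+2|\cdot|^2\ge|\cdot|^2$, and it is at most $H(0)$. If it is zero, then a minimizing sequence tends to the origin, and $H(0)=0$ by lower semicontinuity. So $\rho$ is continuous and satisfies (i).

By (3), $\frac12(\|u\|-\|v\|)^2\le\delta^2$. Therefore

$$\|w\|=\tfrac12(\|u\|+\|v\|)+\tfrac12\big|\|u\|-\|v\|\big|\le|w|+\delta.\tag{4}$$

If $H(0)$ is finite, then for $0<t<1$, convexity and (3) give

$$-t^2|w|^2\le H(tw)\le(1-t)H(0)+t(\delta^2-|w|^2).$$

This says $|w|^2\le H(0)/t+\delta^2/(1-t)$. Taking the infimum over $t$, we obtain $|w|\le\sqrt{H(0)}+\delta$.

Next, let $w'\in X\times X^*$ be arbitrary, and write $a=|w|$ and $b=|w'|$. Then

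$$H(w)+H(w')\ge2H\big(\tfrac12(w+w')\big)\ge-\tfrac12(a+b)^2.$$

Using $H(w)\le\delta^2-a^2$, we find

$$H(w')+2b^2\ge\tfrac12a^2-ab+\tfrac32b^2-\delta^2\ge\tfrac13a^2-\delta^2.$$

Hence $|w|^2\le3(\rho(g)^2+\delta^2)$, so $|w|\le2\rho(g)+2\delta$. The two bounds on $|w|$, together with (4), give (iii). □

**THEOREM 3.4.** *For a Banach space $X$, the following are equivalent.*

(a) *$X$ is an Asplund space.*

(b) *There is a continuous map $s:\mathscr C^*(X^*)\to X^*$ with $s(C)\in C$ for each $C$.*

(c) *There is a continuous map $\sigma:\Gamma(X)\to X^*\times R$ such that $\sigma(f)$ is an affine minorant of $f$ for each $f$.*

(d) *For each $\lambda>1$ there is a continuous map $J:\Gamma(X)\times X\times X^*\to X\times X^*$ such that $(x',y')=J(f,x,y)$ always satisfies*

$$y'\in\partial f(x')\qquad\text{and}\qquad\max\{\|x'-x\|,\|y'-y\|\}\le\lambda\sqrt{f(x)+f^*(y)-\langle y,x\rangle}.$$

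*For any map $J$ as in* (d), *the numbers $f(x')$ and $f^*(y')$ also depend continuously on $(f,x,y)$.*

PROOF. (a) ⇒ (b). This is contained in Theorem 3.1.

(a) ⇒ (d). For $z=(x,y)$, let $f_z=f(x+\cdot)-\langle y,\cdot\rangle$. Its epigraph is obtained from $\operatorname{epi}f$ by a translation followed by the shear $(u,t)\to(u,t-\langle y,u\rangle)$. So $(f,z)\to f_z$ is continuous, by Lemma 2.2(a). Since $(f_z)^*(v)=f^*(y+v)-\langle y+v,x\rangle$, we have

$$G_{f_z}(z')=G_f(z+z')\qquad(z'\in X\times X^*).$$

Take $\rho$ and $w$ from Lemma 3.3. Put $\eta=(\lambda-1)/3$ and $r=r(f,z)=\rho(f_z)$. Then $r$ is continuous and $r\le\sqrt{G_f(z)}$. On the open set where $r>0$, define continuous maps

$$\delta_n=2^{-n}\eta r,\qquad z_0=z,\qquad z_n=z_{n-1}+w(f_{z_{n-1}},\delta_n)\quad(n\ge1).$$

By (ii), $G_f(z_n)\le\delta_n^2$ for $n\geq1$. By (iii), $\|z_n-z_{n-1}\|\le\delta_{n-1}+2\delta_n$ for $n\ge2$, and these bounds have sum $2\eta r$. Thus $\langle z_n\rangle$ converges locally uniformly to a continuous map $J$, and $G_f(J(f,z))=0$ by lower semicontinuity. Applying (iii) to the first step as well, we get

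$$\|J(f,z)-z\|\le\sqrt{G_f(z)}+3\eta r\le\lambda\sqrt{G_f(z)}$$

and

$$\|J(f,z)-z\|\le(2+4\eta)r.\tag{5}$$

Where $r=0$ we have $G_f(z)=0$ by (i), and we set $J(f,z)=z$. By (5), $J$ is continuous at these points too.

(d) ⇒ (c), *and the final assertion.* We have $f(x)>\alpha$ if and only if $d((x,\alpha),\operatorname{epi}f)>0$. Hence $(f,x)\to f(x)$ is lower semicontinuous, and by (A) so is $(f,y)\to f^*(y)$. It follows that $f(x')$ and $f^*(y')$ are real valued lower semicontinuous functions of $(f,x,y)$. Their sum $\langle y',x'\rangle$ is continuous, so both are continuous. Now take $(x',y')=J(f,0,0)$ and put $\sigma(f)=(y',f^*(y'))$.

(c) ⇒ (a). Let $Z$ be a closed separable subspace of $X$, and let

$$\Gamma_Z=\{f\in\Gamma(X):\operatorname{epi}f\subset Z\times R\}.$$

We claim that $\Gamma_Z$ is separable. For nonempty finite $F\subset Z\times R$, let $g_F$ be the function with epigraph $\operatorname{conv}F+(\{0\}\times[0,\infty))$. Let $f\in\Gamma_Z$. As $F$ increases through the finite subsets of $\operatorname{epi}f$, each gap $D(A,\operatorname{epi}g_F)$ decreases to $D(A,\operatorname{epi}f)$, so $g_F\to f$. Moving the points of $F$ by at most $\varepsilon$ changes each gap by at most $\varepsilon$. Hence the functions $g_F$, with $F$ contained in a fixed countable dense subset of $Z\times R$, are dense in $\Gamma_Z$.

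Assign to $f\in\Gamma_Z$ the restriction to $Z$ of the linear part of $\sigma(f)$. This is a continuous map into $Z^*$. For $\varphi\in Z^*$, let $\tilde\varphi\in\Gamma_Z$ equal $\varphi$ on $Z$ and $\infty$ elsewhere. The linear part of every affine minorant of $\tilde\varphi$ agrees with $\varphi$ on $Z$, so our map is onto. Thus $Z^*$ is separable, and $X$ is Asplund by (B).

(b) ⇒ (a). Let $\langle x_i\rangle$ be dense in a closed separable subspace $Z$. Let $\mathscr D$ be the countable family of all nonempty sets of the form

$$\{y\in X^*:\langle y,x_i\rangle\in I_i\text{ for }i\le n\},$$

where the $I_i$ are closed intervals with rational endpoints. For $\varphi\in Z^*$, the nonempty set $C_\varphi=\{y:y|_Z=\varphi\}$ is the intersection of a decreasing sequence in $\mathscr D$. By Lemma 2.3 it is the limit of that sequence. So $\varphi=s(C_\varphi)|_Z$ lies in the closure of the countable set $\{s(C)|_Z:C\in\mathscr D\}$. Again $Z^*$ is separable. □

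In an Asplund space we may also prescribe one value of $\sigma$, as in [**3**, Theorem 3.7]. If $a_1$ is an affine minorant of $f_1$, then $\sigma(f)=P(a_1,\operatorname{epi}f^*)$ is continuous and $\sigma(f_1)=a_1$.

The estimate in (d) shows that $J(f,\cdot,\cdot)$ is a retraction of $X\times X^*$ onto the graph of $\partial f$. Together with the function values along them, these retractions determine the topology, as resolvents do in Hilbert space.

**COROLLARY 3.5.** *Let $X$ be an Asplund space, and fix $J$ as in Theorem* 3.4(d). *For $f\in\Gamma(X)$ put $R_f(x,y)=(x',y',f(x'))$, where $(x',y')=J(f,x,y)$. A net $\langle f_i\rangle$ converges to $f$ in $\Gamma(X)$ if and only if $R_{f_i}\to R_f$ pointwise on $X\times X^*$.*

PROOF. Necessity is part of Theorem 3.4. For sufficiency, let $y\in\partial f(x)$ and $(x_i,y_i)=J(f_i,x,y)$. Since $R_f(x,y)=(x,y,f(x))$, we have $x_i\to x$, $y_i\to y$ and $f_i(x_i)\to f(x)$. Hence also

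$$f_i^*(y_i)=\langle y_i,x_i\rangle-f_i(x_i)\to f^*(y).$$

By (C), an open set that meets $\operatorname{epi}f$ contains a point $(x,f(x)+t)$ with $t\ge0$ and $\partial f(x)\neq\varnothing$. It therefore eventually contains the point $(x_i,f_i(x_i)+t)$ of $\operatorname{epi}f_i$. In the same way, an open set that meets $\operatorname{epi}f^*$ eventually meets $\operatorname{epi}f_i^*$. Now apply Lemma 2.1. □

It remains to settle the question of paracompactness. Let $N=\{1,2,\dots\}$, with the discrete topology.

**THEOREM 3.6.** *Let $X$ be a Banach space. If $X$ has an uncountable biorthogonal system, then $\Gamma(X)$ contains a closed copy of $N^{\omega_1}$ and is not normal. If $X$ is not Asplund, then again $\Gamma(X)$ is not normal.*

PROOF. Suppose $X$ has an uncountable biorthogonal system. After scaling and passing to a subfamily, we may write it as

$$\{(e_{\xi,n},e^*_{\xi,n}):\xi<\omega_1,\ n\ge0\},\qquad\|e_{\xi,n}\|=1,\quad\|e^*_{\xi,n}\|\le M.$$

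Let $Z$ be the closed linear span of the vectors $e_{\xi,n}$. For $\nu\in N^{\omega_1}$, put $a_\xi^\nu=e^*_{\xi,0}+e^*_{\xi,\nu(\xi)}$ and

$$f_\nu(x)=\begin{cases}\sup_{\xi<\omega_1}\langle a^\nu_\xi,x\rangle&\text{if }x\in Z,\\ \infty&\text{if }x\notin Z.\end{cases}$$

On $Z$, this function is sublinear and $2M$-Lipschitz. It is nonnegative on finite linear combinations of the $e_{\xi,n}$, hence everywhere. The map $\nu\to f_\nu$ is one-to-one, since for $n\ge1$ we have $f_\nu(e_{\xi,n})=1$ exactly when $n=\nu(\xi)$.

By sublinearity, $\operatorname{epi}f_\nu^*=K_\nu\times[0,\infty)$, where $K_\nu=\{y\in X^*:y\le f_\nu\}$. We claim that $K_\nu$ consists of the functionals

$$y=\sum_\xi t_\xi a^\nu_\xi+y_0,\qquad t_\xi\ge0,\quad\sum_\xi t_\xi\le1,\quad y_0|_Z=0.\tag{6}$$

These clearly belong to $K_\nu$. Conversely, let $y\in K_\nu$ and put $t_\xi=\langle y,e_{\xi,0}\rangle$. We have $f_\nu(-e_{\xi,0})=0$, and $f_\nu(\sum_{\xi\in F}e_{\xi,0})=1$ for nonempty finite $F$. So $t_\xi\ge0$ and $\sum t_\xi\le1$. Moreover, $f_\nu$ vanishes at $\pm(e_{\xi,0}-e_{\xi,\nu(\xi)})$ and at $\pm e_{\xi,n}$ for $n\ne0,\nu(\xi)$, and therefore so does $y$. Hence $y-\sum t_\xi a_\xi^\nu$ vanishes on $Z$, which proves the claim.

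We next show that $\nu\to f_\nu$ is continuous. If $x$ is a finite linear combination of the $e_{\xi,n}$, then $f_\nu(x)$ depends on only finitely many coordinates of $\nu$. By the uniform Lipschitz bound, $\nu\to f_\nu(x)$ is continuous for every $x\in Z$. So the set of $\nu$ for which $\operatorname{epi}f_\nu$ meets a given open set is open. If $y\in K_\nu$ is given by (6), then $\mu\to\sum t_\xi a_\xi^\mu+y_0$ is a norm continuous selection of $\mu\to K_\mu$ that takes the value $y$ at $\nu$. So the set of $\nu$ for which $\operatorname{epi}f_\nu^*$ meets a given open set is also open. Continuity follows from Lemma 2.1.

Now suppose that a net $\langle f_{\nu_i}\rangle$ converges to some $f\in\Gamma(X)$, and fix $\xi$. Every $f_\nu$ majorizes the continuous function $1-2M\|\cdot-e_{\xi,0}\|$. This is a closed condition in $\Gamma(X)$, so $f(e_{\xi,0})\ge1$. Choose $(y,\alpha)\in\operatorname{epi}f^*$ with $\langle y,e_{\xi,0}\rangle-\alpha>\frac12$. By (A), for all large $i$ there are $y_i\in K_{\nu_i}$ and $\alpha_i\ge0$ with

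$$\|y_i-y\|<\tfrac14\qquad\text{and}\qquad\langle y_i,e_{\xi,0}\rangle-\alpha_i>\tfrac12.$$

By (6), $\langle y_i,e_{\xi,n}\rangle$ exceeds $\frac12$ for $n=\nu_i(\xi)$ and is zero for all other $n\ge1$. Since $\|y_i-y_j\|<\frac12$, the coordinate $\nu_i(\xi)$ is eventually constant. Thus $\langle\nu_i\rangle$ converges to some $\nu$, and $f=f_\nu$ by continuity. This shows that $\nu\to f_\nu$ is a closed embedding. By Stone's theorem [**23**], $N^{\omega_1}$ is not normal, so neither is $\Gamma(X)$.

Finally, suppose $X$ is not Asplund, and let $Z$ now be a closed separable subspace with nonseparable dual. By Stegall's construction [**22**], for some $\varepsilon>0$ there is a set $\Delta\subset Z^*$ of cardinality $2^{\aleph_0}$ whose points are at mutual distance at least $\varepsilon$. The space $\Gamma_Z$ from the proof of Theorem 3.4 is separable, and it is closed in $\Gamma(X)$.

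Given $f\in\Gamma_Z$, choose $y$ with $f^*(y)<\infty$. The functions $g$ for which $g^*$ is finite at some point of the open ball of radius $\varepsilon/2$ about $y$ form a neighborhood of $f$. This neighborhood contains $\tilde\varphi$ for at most one $\varphi\in\Delta$. Hence $\{\tilde\varphi:\varphi\in\Delta\}$ is closed and discrete. By Jones's lemma [**10**], a separable normal space has no closed discrete subset of cardinality $2^{\aleph_0}$. So $\Gamma_Z$, and with it $\Gamma(X)$, is not normal. □

**COROLLARY 3.7.** *Let $X$ be a Banach space that is separable or has an uncountable biorthogonal system. Then normality, paracompactness and metrizability of $\Gamma(X)$ are each equivalent to separability of $X^*$. In particular, for reflexive $X$, the space $\langle\Gamma(X),\tau_M\rangle$ is paracompact if and only if $X$ is separable.*

PROOF. If $X^*$ is separable, then $\Gamma(X)$ has a countable base by Lemma 2.1. It is therefore metrizable, hence paracompact and normal. If $X^*$ is not separable, then by hypothesis $X$ either fails to be Asplund or has an uncountable biorthogonal system, and Theorem 3.6 applies. Every reflexive space has a Markushevich basis [**15**], and so satisfies the hypothesis. □

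Under Martin's Maximum, every nonseparable Banach space has an uncountable biorthogonal system [**24**], and the equivalences of Corollary 3.7 then hold for all Banach spaces. We leave open whether this is true in ZFC. The only undecided case is that of a nonseparable Asplund space with no uncountable biorthogonal system. The selection theorems above do not depend on the answer.
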